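\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Regularity of matrix summation methods]{Regularity of matrix summation methods:\\ a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang, Lee, and Lim introduced matrix versions of the classical summation methods and stated that they are regular, i.e., that they sum every convergent matrix series to its usual value. We give a short proof based on a single summation by parts. It covers their two general criteria and, with no added hypotheses, the Abel, Borel, Ces\`aro, Euler, Lambert, and Mittag-Leffler methods. It also covers Abelian means with noncommuting exponents, where the original argument has a gap. For N\"orlund means the statement is false in every dimension $d\ge 2$. We give a counterexample and identify the additional condition on their weights that is necessary and sufficient; it holds whenever the weights commute. If the weights are normalized symmetrically, the original hypothesis alone suffices.
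\end{abstract}

\subjclass{15A16, 40C05, 40G05, 40G10}
\keywords{matrix series, regular summation methods, Loewner order, Abelian means, N\"orlund means}

\maketitle

\section{Introduction}\label{sec:intro}

A familiar way to assign a value to a series $\sum_{k=0}^\infty a_k$ is to damp its terms and then let the damping fade:
\begin{equation}\label{eq:damp}
\lim_{x\to x_*}\sum_{k=0}^\infty b_k(x)a_k,\qquad 1\ge b_0(x)\ge b_1(x)\ge\dots\ge0,\qquad \lim_{x\to x_*}b_k(x)=1.
\end{equation}
Such a method is \emph{regular}: it returns the usual sum whenever there is one. Indeed, by Abel's test, the damped version of a convergent series converges uniformly in $x$, so the limit may be taken term by term.

Wang, Lee, and Lim \cite{WLL} carried the classical methods over to series of matrices, with positive definite matrices as weights. Their main theoretical assertion is that all the resulting methods are regular. Our goal is to show that the reasoning behind \eqref{eq:damp}, with two elementary matrix inequalities, settles this assertion completely.

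A $2\times2$ example shows where the difficulty lies. Abelian means use the factors $e^{-xP_k}$, where $P_k$ increases in the Loewner order. Take
\begin{equation}\label{eq:toy}
P_0=\begin{bmatrix}4&0\\0&1\end{bmatrix}\prec P_1=\begin{bmatrix}6&1\\1&3\end{bmatrix}.
\end{equation}
The least eigenvalue of $P_1$ is below $3$, and its eigenvector has a nonzero first coordinate. Hence, for some $c>0$ and all large $x$,
\[
(e^{-xP_1})_{11}\ge ce^{-3x}>e^{-4x}=(e^{-xP_0})_{11}.
\]
So the factors need not decrease. For Abelian means this loss of monotonicity can be overcome. For N\"orlund means, a similar loss destroys regularity. The outcome is the following theorem, whose methods are defined in Sections~\ref{sec:seq} and~\ref{sec:func}.

\begin{theorem}[Regularity]\label{thm:main}
The following methods for series in $\mathbb{C}^{d\times d}$ are regular:
\begin{enumerate}[\normalfont(a)]
\item the Abel, Lambert, weak Borel, and strong Borel methods, the Ces\`aro method of any integer order $j\ge1$, and the Mittag-Leffler method with any $\alpha>0$;
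\item the Euler method with any $P\succ0$;
\item Abelian means with any $0\preceq P_0\preceq P_1\preceq\cdots$.
\end{enumerate}
Next let $P_k\succ0$ and $Q_n\coloneqq P_0+\dots+P_n$ satisfy
\begin{equation}\label{eq:N1}
\lim_{n\to\infty}\norm{Q_n^{-1}}\,\norm{P_n}=0.
\end{equation}
\begin{enumerate}[\normalfont(a),resume]
\item The symmetric N\"orlund means with these weights are regular. The N\"orlund means of \cite{WLL} are regular if and only if
\begin{equation}\label{eq:N2}
\sup_{n}\sum_{k=0}^n\norm{Q_n^{-1}P_k}<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} adds a hypothesis to those of \cite{WLL} in just one place. Regularity of N\"orlund means is asserted under \eqref{eq:N1} alone in \cite[Corollary~3.3]{WLL}, and Proposition~\ref{prop:counter} disproves this for every $d\ge2$. Throughout, statement numbers and comments refer to the arXiv version of \cite{WLL}.

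\subsection*{What is simplified}
The treatment in \cite{WLL} rests on two criteria, Theorems~3.1 and~4.1, each with its own limiting argument. The Euler method then requires a triple sum and the Chu--Vandermonde identity, and the weak Borel and Mittag-Leffler methods are handled outside both criteria. We use one limiting argument, Theorem~\ref{thm:test}, from which both criteria and all the methods follow. The checks for the Euler, Lambert, and Mittag-Leffler methods reduce to two observations: successive waiting times increase, and so do the averages of an increasing sequence.

This route also avoids three unsupported steps in \cite{WLL}.
\begin{enumerate}[\normalfont(1)]
\item The proofs for N\"orlund and Abelian means (Corollaries~3.3 and~4.3) bound a sum of matrices where the sum of their norms is needed. The matrices need not be positive semidefinite, as \eqref{eq:toy} shows in the Abelian case.
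\item The proof of Theorem~4.1 asserts absolute convergence of the damped series. This fails when all factors equal $I$ and the series converges conditionally.
\item The proof for the Mittag-Leffler method (Theorem~4.14) exchanges a possibly conditionally convergent sum with an integral over $(0,\infty)$. That exchange is the statement to be proved.
\end{enumerate}

\subsection*{What is borrowed}
Our tools are classical. Case~\ref{c:bv} of Theorem~\ref{thm:test} is the test of Abel, du Bois-Reymond, and Dedekind, with its usual proof; compare \cite[Theorem~25]{Hardy}. Corollary~\ref{cor:toeplitz} is the sufficiency half of the Silverman--Toeplitz theorem, extended to operators by Robinson \cite{Robinson}; see also \cite{Maddox,Parise}. We claim no novelty for either. Identity \eqref{eq:frob} is the standard route to Lipschitz bounds for matrix functions in the Frobenius norm \cite{Kittaneh,Wihler}, and comparing exponentials through resolvents is a common device in perturbation theory. The probabilistic reading of the Euler and Borel methods is well known \cite{BS}. The closest precedent for our counterexample is due to Anderson and Moore \cite{AM}, who showed that a matrix Kronecker lemma fails without extra conditions. We borrow the hypothesis of bounded condition numbers in Corollary~\ref{cor:norlund} from that setting.

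Parts (a) and (b) of Theorem~\ref{thm:main} could also be obtained by quoting the scalar theorems in \cite{Hardy} entrywise, after diagonalizing $P$. We assume none of those theorems. That reduction does not reach noncommuting weights, and we know of no earlier complete proof of (c).

\section{Conventions and notations}\label{sec:notations}

Matrices lie in $\mathbb{C}^{d\times d}$ and indices in $\mathbb{N}=\{0,1,2,\dots\}$. For Hermitian $G,H$, we write $G\preceq H$ if $H-G$ is positive semidefinite and $G\prec H$ if it is positive definite. A series $\sum_k A_k$ has partial sums $S_n\coloneqq A_0+\dots+A_n$. The parameter $x$ ranges over a set $\Omega$, and $x\to x_*$ is a fixed limiting process on $\Omega$, such as $x\to0^+$ in $(0,\infty)$ or $x\to\infty$ in $\mathbb{N}$.

We use the \emph{Frobenius} norm $\norm{A}\coloneqq(\tr A^*A)^{1/2}$, which is submultiplicative. It is equivalent to the spectral norm used in \cite{WLL}, so no hypothesis or conclusion is affected by this choice. If $H\succeq0$, its eigenvalues are nonnegative and thus $\norm{H}\le\tr H$. Therefore
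\begin{equation}\label{eq:trace}
\sum_{k=0}^n\norm{H_k}\le\tr\sum_{k=0}^nH_k\qquad\text{whenever }H_0,\dots,H_n\succeq0.
\end{equation}
We also use the fact that inversion reverses order \cite[Chapter~V]{Bhatia}: if $0\prec G\preceq H$, then $0\prec H^{-1}\preceq G^{-1}$, and consequently $\norm{H^{-1}}\le\norm{G^{-1}}$.

\section{Convergence factors}\label{sec:test}

The next theorem is the matrix form of \eqref{eq:damp}. No commutativity is assumed.

\begin{theorem}[Abel's test for matrices]\label{thm:test}
Let $B_k:\Omega\to\mathbb{C}^{d\times d}$ satisfy $\lim_{x\to x_*}B_k(x)=I$ for each $k\in\mathbb{N}$. Suppose that one of the following holds throughout $\Omega$:
\begin{enumerate}[\normalfont(i)]
\item\label{c:bv} $\norm{B_0(x)}+\sum_{k=0}^\infty\norm{B_k(x)-B_{k+1}(x)}\le\eta$ for a constant $\eta$;
\item\label{c:mono} $I\succeq B_0(x)\succeq B_1(x)\succeq\dots\succeq0$;
\item\label{c:exp} $B_k(x)=e^{-H_k(x)}$ with $0\preceq H_0(x)\preceq H_1(x)\preceq\cdots$.
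\end{enumerate}
If $\sum_kA_k=S$, then $\sum_kB_k(x)A_k$ and $\sum_kA_kB_k(x)$ converge uniformly on $\Omega$, and both sums tend to $S$ as $x\to x_*$.
\end{theorem}

\begin{proof}
We suppress $x$. Assume \ref{c:bv}, so that $\norm{B_k}\le\eta$ for all $k$. With $S_{m,k}\coloneqq A_m+\dots+A_k$,
\begin{equation}\label{eq:parts}
\sum_{k=m}^nB_kA_k=\sum_{k=m}^n(B_k-B_{k+1})S_{m,k}+B_{n+1}S_{m,n}.
\end{equation}
The right side has norm at most $2\eta\sup_{k\ge m}\norm{S_{m,k}}$, which is independent of $x$ and $n$ and tends to $0$ as $m\to\infty$. So the series converges uniformly, and its limit as $x\to x_*$ may be taken term by term. The same argument applies with every product reversed.

Assume \ref{c:mono}. By \eqref{eq:trace}, $\sum_k\norm{B_k-B_{k+1}}\le\tr B_0\le d$. So \ref{c:bv} holds with $\eta=2d$.

Assume \ref{c:exp}, and let $g(t)\coloneqq4/(2+t)$. Integrating $e^{-t}\le(1+t/2)^{-2}=-g'(t)$ gives
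\[
\abs{e^{-a}-e^{-b}}\le\abs{g(a)-g(b)},\qquad a,b\ge0.
\]
Let $G,H\succeq0$ have orthonormal eigenbases $Gu_i=a_iu_i$ and $Hv_j=b_jv_j$. For any $f:[0,\infty)\to\mathbb{R}$ we have $u_i^*(f(G)-f(H))v_j=(f(a_i)-f(b_j))u_i^*v_j$, whence
\begin{equation}\label{eq:frob}
\norm{f(G)-f(H)}^2=\sum_{i,j=1}^d\abs{f(a_i)-f(b_j)}^2\abs{u_i^*v_j}^2.
\end{equation}
Thus $\norm{e^{-G}-e^{-H}}\le\norm{g(G)-g(H)}$. Since inversion reverses order, $2I\succeq g(H_0)\succeq g(H_1)\succeq\dots\succeq0$. By \eqref{eq:trace},
\[
\sum_{k=0}^\infty\norm{e^{-H_k}-e^{-H_{k+1}}}\le\sum_{k=0}^\infty\norm{g(H_k)-g(H_{k+1})}\le\tr g(H_0)\le2d.
\]
So \ref{c:bv} holds with $\eta=3d$.
\end{proof}

If the $B_k$ are bounded and continuous, then so is the sum, by uniform convergence. Case~\ref{c:bv} therefore contains all of \cite[Theorem~4.1]{WLL}.

\section{Sequential summation methods}\label{sec:seq}

A weighted average of the partial sums is a damped series whose factors are the tails of the weights. This gives the following criterion, which for $\Omega=\mathbb{N}$ is \cite[Theorem~3.1]{WLL}.

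\begin{corollary}[Silverman--Toeplitz criterion]\label{cor:toeplitz}
Let $C_k:\Omega\to\mathbb{C}^{d\times d}$ satisfy
\[
\sup_{x\in\Omega}\sum_{k=0}^\infty\norm{C_k(x)}<\infty,\qquad\lim_{x\to x_*}C_k(x)=0\ \text{ for each }k,\qquad\lim_{x\to x_*}\sum_{k=0}^\infty C_k(x)=I.
\]
If $\sum_kA_k=S$, then $\sum_kC_k(x)S_k$ converges for each $x$ and tends to $S$ as $x\to x_*$.
\end{corollary}

\begin{proof}
The tails $B_k\coloneqq\sum_{j\ge k}C_j$ satisfy Theorem~\ref{thm:test}\ref{c:bv}, and $B_k=B_0-\sum_{j<k}C_j\to I$ as $x\to x_*$. For fixed $x$, set $m=0$ and let $n\to\infty$ in \eqref{eq:parts}. As $B_{n+1}\to0$, we get $\sum_kC_kS_k=\sum_kB_kA_k$.
\end{proof}

\subsection{N\"orlund means}\label{sec:norlund}

Matrix weights can be normalized in more than one way. The first way below is that of \cite{WLL}. The two agree when the weights commute.

\begin{definition}
Let $P_k\succ0$ satisfy \eqref{eq:N1}. The \emph{N\"orlund sum} and the \emph{symmetric N\"orlund sum} of $\sum_kA_k$ are the respective limits, as $n\to\infty$, of
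\[
N_n\coloneqq\sum_{k=0}^nQ_n^{-1}P_{n-k}S_k\qquad\text{and}\qquad\widetilde N_n\coloneqq\sum_{k=0}^nQ_n^{-1/2}P_{n-k}Q_n^{-1/2}S_k.
\]
\end{definition}

\begin{corollary}[Regularity of N\"orlund means]\label{cor:norlund}
Let $P_k\succ0$ satisfy \eqref{eq:N1}. Symmetric N\"orlund summation is regular. N\"orlund summation is regular if and only if \eqref{eq:N2} holds, and this is the case if the $P_k$ commute pairwise or if $\sup_n\norm{Q_n^{-1}}\norm{Q_n}<\infty$.
\end{corollary}

\begin{proof}
In both means the coefficients add up to $I$. For fixed $k$, the coefficient of $S_k$ has norm at most
\[
\norm{Q_n^{-1}}\,\norm{P_{n-k}}\le\norm{Q_{n-k}^{-1}}\,\norm{P_{n-k}}\to0.
\]
In the symmetric case, this is because the coefficient is positive definite with trace $\tr(Q_n^{-1}P_{n-k})\le\norm{Q_n^{-1}}\norm{P_{n-k}}$. By Corollary~\ref{cor:toeplitz}, it remains to bound the sum of the norms of the coefficients. For $\widetilde N_n$, it is at most $d$ by \eqref{eq:trace}. For $N_n$, the required bound is \eqref{eq:N2}. Commuting weights satisfy it because the two sets of coefficients coincide. In general, \eqref{eq:trace} gives
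\[
\sum_{k=0}^n\norm{Q_n^{-1}P_k}\le\norm{Q_n^{-1}}\tr Q_n\le\sqrt d\,\norm{Q_n^{-1}}\,\norm{Q_n}.
\]

Conversely, suppose N\"orlund summation is regular, and take $S_k=s_kI$ with $(s_k)$ in the Banach space $c_0$ of null sequences. Each entry $(N_n)_{ij}$ is a linear functional on $c_0$ of norm $\sum_{k=0}^n\abs{(Q_n^{-1}P_k)_{ij}}$. These functionals tend to $0$ pointwise, so the uniform boundedness principle bounds their norms. Summing over $i,j$ gives \eqref{eq:N2}.
\end{proof}

The \emph{Ces\`aro method} of integer order $j\ge1$ has the commuting weights $P_k=\binom{k+j-1}{j-1}I$. Here $Q_n=\binom{n+j}{j}I$ and $\norm{Q_n^{-1}}\norm{P_n}=dj/(n+j)\to0$, so the method is regular.

The next result is not needed for Theorem~\ref{thm:main}. It shows that \eqref{eq:N2} does not follow from \eqref{eq:N1}.

\begin{proposition}[Failure of regularity]\label{prop:counter}
For every $d\ge2$, there are weights $P_k\succ0$ satisfying \eqref{eq:N1} and a convergent series for which $\norm{N_n}\to\infty$.
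\end{proposition}

\begin{proof}
Let $d=2$ and
\[
P_k=\begin{bmatrix}1&(-1)^k(k+1)^{-1/3}\\(-1)^k(k+1)^{-1/3}&2(k+1)^{-2/3}\end{bmatrix}\succ0,\qquad S_k=(-1)^k(k+1)^{-1/6}I.
\]
The series with partial sums $S_k$ converges to $0$. We have
\[
Q_n=\begin{bmatrix}n+1&b_n\\b_n&c_n\end{bmatrix},\qquad0<b_n\le1,\qquad2(n+1)^{1/3}\le c_n\le6(n+1)^{1/3}.
\]
Hence $Q_n\succeq\diag(n,c_n-1)$ and $\norm{Q_n^{-1}}\to0$. As $\norm{P_n}\le3$, condition \eqref{eq:N1} holds.

Let $y_n,z_n$ be the two entries in the first column of $\sum_{k=0}^nP_{n-k}S_k$. The terms of $y_n$ alternate and decrease in size, so $0<y_n\le1$. The terms of $z_n$ all have the sign $(-1)^n$, so
\[
\abs{z_n}=\sum_{k=0}^n(n-k+1)^{-1/3}(k+1)^{-1/6}\ge(n+1)^{1/2}.
\]
Therefore
\[
\abs{(N_n)_{21}}=\frac{\abs{(n+1)z_n-b_ny_n}}{(n+1)c_n-b_n^2}\ge\frac{(n+1)^{3/2}-1}{6(n+1)^{4/3}}\to\infty.
\]
For $d>2$, use the weights $P_k\oplus I_{d-2}$.
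\end{proof}

\subsection{Euler method}\label{sec:euler}

The coefficients of this method are waiting-time probabilities, and we use them as they stand.

\begin{definition}
For $P\succ0$, the \emph{Euler sum} of $\sum_kA_k$ is
\[
\lim_{n\to\infty}\sum_{j=0}^n\sum_{k=0}^j\binom jk(I+P)^{-j-1}P^{j-k}A_k.
\]
\end{definition}

\begin{corollary}[Regularity of the Euler method]\label{cor:euler}
The Euler method is regular for every $P\succ0$.
\end{corollary}

\begin{proof}
The factor multiplying $A_k$ is $B_k(n)=f_{k,n}(P)$, where
\[
f_{k,n}(\rho)\coloneqq\sum_{j=k}^n\binom jk\frac{\rho^{j-k}}{(1+\rho)^{j+1}},\qquad\rho>0,
\]
and an empty sum is $0$. Toss a coin with probability $1/(1+\rho)$ of heads at times $0,1,2,\dots$, and let $T_k$ be the time of the $(k+1)$st head. The $j$th summand is $\Pr(T_k=j)$, so $f_{k,n}(\rho)=\Pr(T_k\le n)$. This lies in $[0,1]$, is nonincreasing in $k$, and tends to $1$ as $n\to\infty$. Applying these facts to each eigenvalue $\rho$ of $P$, we see that Theorem~\ref{thm:test}\ref{c:mono} applies.
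\end{proof}

\section{Functional summation methods}\label{sec:func}

The remaining methods have a continuous parameter, which makes no difference to Theorem~\ref{thm:test}.

\subsection{Abelian means}\label{sec:abelian}

In \cite{WLL} the exponents are positive definite, strictly increasing, and unbounded. We need less.

\begin{definition}
For $0\preceq P_0\preceq P_1\preceq\cdots$, the sum of $\sum_kA_k$ in \emph{Abelian means} is $\lim_{x\to0^+}\sum_kA_ke^{-xP_k}$, where the series is required to converge for every $x>0$.
\end{definition}

\begin{corollary}[Regularity of Abelian means]\label{cor:abelian}
Abelian means are regular for every $0\preceq P_0\preceq P_1\preceq\cdots$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:test}\ref{c:exp} with $H_k(x)=xP_k$.
\end{proof}

Taking $P_k=kI$ and $t=e^{-x}$ gives the regularity of the \emph{Abel method}, $\lim_{t\to1^-}\sum_kA_kt^k$.

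\subsection{Lambert method}\label{sec:lambert}

Series are indexed from $1$ for this method.

\begin{definition}
The \emph{Lambert sum} of $\sum_{k=1}^\infty A_k$ is
\[
\lim_{x\to1^-}\sum_{k=1}^\infty\frac{(1-x)kx^k}{1-x^k}A_k,
\]
where the series is required to converge for every $x\in(0,1)$.
\end{definition}

\begin{corollary}[Regularity of the Lambert method]\label{cor:lambert}
The Lambert method is regular.
\end{corollary}

\begin{proof}
The reciprocal of the $k$th factor is $(x^{-1}+\dots+x^{-k})/k$. Since $1<x^{-1}<x^{-2}<\cdots$, this average exceeds $1$ and increases with $k$. It tends to $1$ as $x\to1^-$. Apply Theorem~\ref{thm:test}\ref{c:mono}.
\end{proof}

\subsection{Borel and Mittag-Leffler methods}\label{sec:borel}

As usual, the integral over $(0,\infty)$ in these methods is an improper one.

\begin{definition}
The \emph{weak Borel sum} of $\sum_kA_k$, and its \emph{Mittag-Leffler sum} with parameter $\alpha>0$, are respectively
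\[
\lim_{x\to\infty}e^{-x}\sum_{k=0}^\infty\frac{x^k}{k!}S_k\qquad\text{and}\qquad\lim_{x\to\infty}\int_0^xe^{-t}\sum_{k=0}^\infty\frac{t^{\alpha k}}{\Gamma(1+\alpha k)}A_k\,dt,
\]
where the expressions are required to exist for every $x>0$. The \emph{strong Borel sum} is the Mittag-Leffler sum with $\alpha=1$.
\end{definition}

\begin{corollary}[Regularity of the Borel and Mittag-Leffler methods]\label{cor:borel}
Both Borel methods are regular, as is the Mittag-Leffler method for every $\alpha>0$.
\end{corollary}

\begin{proof}
For the weak Borel method, apply Corollary~\ref{cor:toeplitz} with $C_k(x)=(e^{-x}x^k/k!)I$.

For the Mittag-Leffler method, the terms $A_k$ of a convergent series are bounded, and
\[
\Gamma(1+\alpha k)\ge\int_{2x}^\infty e^{-t}t^{\alpha k}\,dt\ge e^{-2x}(2x)^{\alpha k}.
\]
So on $[0,x]$ the series under the integral is dominated by a multiple of $\sum_k2^{-\alpha k}$. Termwise integration gives $\sum_kb_k(x)A_k$, where
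\[
b_k(x)=\int_0^x\frac{e^{-t}t^{\alpha k}}{\Gamma(1+\alpha k)}\,dt=\Pr(Y_0+\dots+Y_k\le x).
\]
Here $Y_0,Y_1,Y_2,\dots$ are independent gamma variables of unit scale and shapes $1,\alpha,\alpha,\dots$, and we have used the fact that shapes add under independent sums. These variables are positive and finite. Hence $b_k(x)$ lies in $[0,1]$, is nonincreasing in $k$, and tends to $1$ as $x\to\infty$. Apply Theorem~\ref{thm:test}\ref{c:mono}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

Beyond the scalar test of Abel, the proof needed two observations. The trace bounds the variation of a sequence that is monotone in the Loewner order, and a resolvent bounds the variation of the exponential. The one-sided normalization of N\"orlund weights loses the positivity on which the first observation depends, and the symmetric normalization restores it.

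Wang, Lee, and Lim ask whether the scalar parameter in their functional methods can be made a positive definite matrix \cite[Section~9]{WLL}. For Abelian means, Theorem~\ref{thm:test} supplies a regular method of this kind. If $0\preceq P_0\preceq P_1\preceq\cdots$ and $\sum_kA_k=S$, then case~\ref{c:exp} with $H_k(X)=X^{1/2}P_kX^{1/2}$ gives
\[
\lim_{X\to0,\;X\succ0}\;\sum_{k=0}^\infty A_k\exp\bigl(-X^{1/2}P_kX^{1/2}\bigr)=S.
\]

We have dealt only with regularity. The inclusions between methods, the results on Neumann and Fourier series, and the numerical algorithms in \cite{WLL} are outside the scope of this article.

\end{document}
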